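# Cutting Plane Methods Are Round-Optimal under Bounded Subgradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Saha and Vishwanathan [1] showed that cutting plane methods (CPM) for regularized risk minimization need $\Omega(1/\epsilon)$ iterations, although $O(1/\sqrt\epsilon)$ iterations of another method suffice for bounded data. They asked whether the faster rate survives when only the subgradients of the risk are bounded. We show that in general it does not. We construct a polynomial-time computable loss, in dimension polynomial in $1/\epsilon$, on which every randomized algorithm must alternate $\Omega(1/\epsilon)$ times between products with the $m\times d$ data matrix $A$ and products with $A^\top$. This holds even if each round contains $m^{1-\delta}$ adaptive products with $A^\top$ and $d^{1-\delta}$ with $A$, whereas $m$ of the former or $d$ of the latter reveal the whole matrix. The same example shows that the Frank–Wolfe rate is optimal for constrained least squares. For the hinge loss and for multivariate performance scores the answer is positive: we give an algorithm that needs $O(1/\sqrt\epsilon)$ iterations with no bound on the data.

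## 1 Introduction

Linear models are commonly trained by minimizing $J(w):=\frac\lambda2\|w\|^2+R_{\rm emp}(w)$. Given examples $x_i\in\mathbb R^d$ with labels $y_i=\pm1$, a Support Vector Machine (SVM) uses the risk

$$R_{\rm emp}(w)=\frac1n\sum_{i=1}^n\max(0,1-y_i\langle w,x_i\rangle).\tag{1}$$

To optimize a multivariate score such as $F_1$, Joachims [2] uses a discrepancy $\Delta$ between labelings and sets

$$R_{\rm emp}(w)=\max_{\bar y\in\{\pm1\}^n}\Big[\Delta(y,\bar y)+\frac1n\sum_{i=1}^n\langle w,x_i\rangle(\bar y_i-y_i)\Big].\tag{2}$$

Convergence rates are usually proved under one of two assumptions, named as in [1]:

- **A1:** Every example satisfies $\|x_i\|\le R$.
- **A2:** At every $w$, the risk has a subgradient of norm at most $G$.

Under **A2**, CPM such as BMRM reach accuracy $\epsilon$ in $O(G^2/(\lambda\epsilon))$ iterations [3]. Zhang et al. [1] gave examples on which BMRM is this slow. They also used Nesterov's excessive gap technique [4] to obtain $O(1/\sqrt\epsilon)$ iterations under **A1**, and left the same goal under **A2** as an open problem. For structured prediction, entropy smoothing gives the faster rate at the price of a factor $\sqrt{\log|\mathcal Y|}$, where $\mathcal Y$ is the output set [5, 6]. This factor can be polynomial in the size of the model.

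Black box lower bounds [7, 8] do not decide the question, because smoothing does not treat the risk as a black box. It knows the loss, and it multiplies the data matrix by vectors on both sides. The lower bounds we know in this stronger model do not exceed the cost of smoothing. They concern Euclidean geometry [9, 10] or the simplex [11, 12], and on the simplex smoothing can even be beaten [13].

We prove that under **A2** this extra power can be worthless: CPM are optimal up to a constant factor, even against algorithms that make a very large number of products per iteration. We then show that the risks (1) and (2) escape the lower bound, because their dual domain is a Cartesian product.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $e_i$ is a coordinate vector, $\Delta_T$ is the probability simplex in $\mathbb R^T$, and $[t]:=\{1,\dots,t\}$.

Section 2 recalls the composite form of the risk, and Section 3 defines the model and states the main theorem. Section 4 constructs the hard example. Section 5 gives the fast algorithm, and Section 6 concludes. Standard facts are collected in Appendix A, and the longer proofs are in Appendices B and C.

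## 2 Composite Objectives

As in [1, Section 5], we consider risks of the form

$$R_{\rm emp}(w)=\max_{\alpha\in Q}\ \langle\alpha,Aw\rangle-g(\alpha).\tag{3}$$

The matrix $A\in\mathbb R^{m\times d}$ holds the data. The loss is specified by a closed convex function $g$ with compact domain $Q$. The dual objective is $D(\alpha):=-g(\alpha)-\|A^\top\alpha\|^2/(2\lambda)$, and $\min J=\max_QD$.

For such risks, **A2** is equivalent to

$$\|A^\top\alpha\|\le G\quad\text{for all }\alpha\in Q.\tag{4}$$

Indeed, **A2** makes $R_{\rm emp}$ $G$-Lipschitz, so its affine minorants have slope at most $G$. Conversely, a maximizer $\alpha$ in (3) gives the subgradient $A^\top\alpha$.

**Example 1: hinge loss.** Take $Q=[0,1]^n$, rows $-y_ix_i^\top/n$, and $g(\alpha)=-\frac1n\sum_i\alpha_i$.

**Example 2: multivariate scores.** Encode $\bar y$ by $\alpha_i=1[\bar y_i\ne y_i]$. Take $Q=[0,1]^n$, rows $-2y_ix_i^\top/n$, and let $g$ be the convex envelope of $-\Delta$.

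## 3 Upper and Lower Bounds

An algorithm knows $g$, $Q$, $\lambda$ and $G$. It may use randomness and unlimited computation, but it sees $A$ only through exact matrix-vector products.

A **round of width $(a,b)$** consists of up to $a$ products $A^\top\alpha$, followed by up to $b$ products $Aw$. The queries are arbitrary real vectors. Each may depend on all earlier answers, including those in the same round.

An iteration of BMRM is a round of width $(1,1)$, and any $k$ products fit into $k$ such rounds. Wider rounds allow sketching and block Krylov steps. They also allow long stochastic inner loops, since reading a row of $A$ is a product with $A^\top$.

**Theorem 1.** *Fix $\delta\in(0,1)$ and $G,\lambda>0$. For every sufficiently large integer $T$ there exist*

- *dimensions $m,d\le T^{O_\delta(1)}$,*
- *a polytope $Q\subset[0,1]^m$ over which linear functions can be maximized in polynomial time, and*
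- *a distribution on $m\times d$ matrices satisfying (4),*

*with the following property for $R_{\rm emp}(w)=\max_{\alpha\in Q}\langle\alpha,Aw\rangle$. Suppose a randomized algorithm uses $k\le T-2$ rounds of width $(m^{1-\delta},d^{1-\delta})$ and outputs $\hat w\in\mathbb R^d$ and $\hat\alpha\in Q$. Then with probability $1-o(1)$:*

*(a) $J(\hat w)-\min J\ge(1-o(1))\,G^2/(2\lambda T)$.*

*(b) If $\|\hat w\|\le1$, then $R_{\rm emp}(\hat w)-\min_{\|w\|\le1}R_{\rm emp}(w)\ge(1-o(1))\,G/\sqrt T$.*

*(c) If $k+1\le T/2$, then $\|A^\top\hat\alpha\|^2-\min_{\alpha\in Q}\|A^\top\alpha\|^2\ge(1-o(1))\,G^2/T$.*

*The $o(1)$ terms tend to zero as $T\to\infty$, uniformly over algorithms.*

The example depends on the target accuracy, so this is a weak lower bound in the terminology of [1]. Such a bound suffices to show that an upper bound is tight. Table 1 summarizes our results.

| Risk | Upper bound | Lower bound, all algorithms |
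|---|---|---|
| General form (3) | $O(1/\epsilon)$ [3] | $\Omega(1/\epsilon)$, Theorem 1 |
| $Q$ a product of simplices | $\tilde O(1/\sqrt\epsilon)$, Theorem 5 | $\Omega(1/\sqrt\epsilon)$, Section 5.1 |
| (1) and (2) | $O(1/\sqrt\epsilon)$, Theorem 5 | not studied here |

Table 1: Number of rounds under **A2**, for $G=\lambda=1$.

## 4 Constructing the Lower Bound

The classical black box example is $\max_t\langle u_t,w\rangle$ with orthonormal $u_1,\dots,u_T$. If the $u_t$ were rows of $A$, one product with $A^\top$ would return their average and solve the problem. We represent almost the same function in a way that releases only one $u_t$ per round.

Fix an integer $c\ge1$ and set

$$a=T^{c^2},\qquad b=T^c,\qquad B=bT^7,\qquad N=bT^{15},\qquad d=bT^{17},\qquad\eta=T^{-2}.$$

Let $p$ be a prime in $[ad^{16},2ad^{16}]$, and let $m=(T-1)Np$. Then $m\le ad^{17}$. For $c$ large in terms of $\delta$, we therefore have $a\ge m^{1-\delta}$ and $b\ge d^{1-\delta}$. From now on $T$ is large in terms of $c$.

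### 4.1 A Polytope from Nested Reed–Solomon Codes

Index the coordinates of $\mathbb R^m$ by $(t,x,z)\in[T-1]\times[N]\times\mathbb F_p$, and regard $[N]$ as a set of nonzero field elements. Let $P$ be the product of simplices

$$P:=\Big\{\alpha\ge0:\ \sum_z\alpha_{t,x,z}=1\text{ for all }t,x\Big\}.$$

A *key* is a tuple $h=(h_1,\dots,h_{T-1})$ of polynomials over $\mathbb F_p$, each of degree less than $B$. For $t\in[T-1]$ define

$$f_t(x):=\sum_{s\le t}x^{(s-1)B}h_s(x),\qquad q_t(h):=\frac1N\sum_{x\in[N]}e_{t,x,f_t(x)}.$$

The polynomial $f_t$ has degree less than $TB$ and determines $h_1,\dots,h_t$. For $\alpha\in P$, the number $\langle q_t(h),\alpha\rangle\in[0,1]$ measures the agreement of level $t$ of $\alpha$ with $f_t$.

Put $q_T:=0$ and $q_0:=\frac1N\sum_{x,z}e_{1,x,z}$, so that $\langle q_0,\alpha\rangle=1$ on $P$. Our polytope requires agreement with every key to be almost decreasing in the level:

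$$Q:=\big\{\alpha\in P:\ \langle q_{t-1}(h)-q_t(h),\alpha\rangle\ge-\eta\ \text{ for all keys }h\text{ and all }t\in[T]\big\}.\tag{5}$$

For a key $h'$, let $\alpha(h'):=N\sum_{t=1}^{T-1}q_t(h')\in P$. Then $\langle q_t(h),\alpha(h')\rangle=1$ when $h$ and $h'$ share their first $t$ entries. Otherwise it is at most $TB/N\le\eta$, since two distinct polynomials of degree less than $TB$ agree at fewer than $TB$ points. Hence $\alpha(h')\in Q$.

**Lemma 2.** *Linear functions can be maximized over $Q$ in polynomial time.*

**Proof.** By Fact 5 in Appendix A, it suffices to find a violated constraint for a given $\alpha\in P$. A violation at level $t$ requires $\langle q_t(h),\alpha\rangle>\eta$, and the constraint depends only on $f_t$.

At most $2N/\eta$ pairs $(x,z)$ have $\alpha_{t,x,z}\ge\eta/2$. The graph of a violating $f_t$ contains more than $\eta N/2$ of them. For $T>8$ we have $(\eta N/2)^2>TB\cdot2N/\eta$. So list decoding (Fact 4) finds all candidates for $f_t$, and we check each one. ∎

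### 4.2 The Data Matrix

Draw the following independently: a uniform key $h$, vectors $u_1,\dots,u_T\sim\mathcal N(0,I_d/d)$, and an $m\times d$ matrix $W$ with standard Gaussian entries. Writing $q_t=q_t(h)$, set

$$A:=M+\tau W,\qquad M:=\sum_{t=1}^T(q_{t-1}-q_t)u_t^\top,\qquad\tau:=\frac1{T^2\sqrt{Nd}}.\tag{6}$$

The telescoping form of $M$ is the usual chain in first order lower bounds; see in particular [11]. Hiding a low rank matrix from adaptive products by Gaussian noise follows [14]. What we add is the polytope (5). It allows full agreement with every $q_t$ at once, keeps $M^\top\alpha$ bounded, and says nothing about the key.

**Lemma 3.** *With probability $1-o(1)$ there are orthonormal vectors $\tilde u_t$, with $\|\tilde u_t-u_t\|\le1/T$, such that:*

*(i) $A^\top Q$ is within Hausdorff distance $5/T$ of ${\rm conv}\{\tilde u_1,\dots,\tilde u_T\}$.*

*(ii) $\|A^\top\alpha\|\ge(1-\langle q_j,\alpha\rangle)/\sqrt j-3/T$ for all $\alpha\in Q$ and $j\in[T]$.*

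*(iii) $\|A^\top\alpha\|\le2\sqrt T$ for all $\alpha\in P$.*

**Proof.** By Fact 1, with probability $1-o(1)$ the singular values of $U=(u_1,\dots,u_T)$ are within $1/T$ of one. Its polar factor $\tilde U$ then has orthonormal columns and is within $1/T$ of $U$ in operator norm.

The polytope $P$ has at most $p^{NT}\le e^d$ vertices, each of norm at most $\sqrt{NT}$. A given vertex violates $\|W^\top\alpha\|\le3\sqrt d\,\|\alpha\|$ with probability at most $e^{-2d}$. So with probability $1-o(1)$, we have $\tau\|W^\top\alpha\|\le3T^{-3/2}\le1/T$ on all of $P$.

Define $\pi(\alpha)\in\mathbb R^T$ by $\pi_t(\alpha):=\langle q_{t-1}-q_t,\alpha\rangle$. On these two events,

$$\|A^\top\alpha-\tilde U\pi(\alpha)\|\le(\|\pi(\alpha)\|+1)/T\qquad\text{for all }\alpha\in P.\tag{7}$$

Since $|\pi_t|\le1$ on $P$, this gives (iii).

On $Q$, the entries of $\pi(\alpha)$ sum to one and are at least $-\eta$. So $\pi(\alpha)$ is within $2T\eta=2/T$ of $\Delta_T$, and the right side of (7) is at most $3/T$.

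Conversely, let $h'$ first differ from $h$ in entry $t$, with $h'=h$ if $t=T$. Then $\pi(\alpha(h'))$ is within $\eta$ of $e_t$ in each coordinate. Together with convexity, these two observations prove (i).

Finally, (ii) follows from (7), the identity $\sum_{t\le j}\pi_t=1-\langle q_j,\alpha\rangle$, and Cauchy–Schwarz. ∎

### 4.3 One Level per Round

To find $u_{t+1}$, an algorithm must apply $A^\top$ to a vector correlated with $q_t$. To find $q_{t+1}$, it must then apply $A$ to a vector correlated with $u_{t+1}$. The next lemma, proved in Appendix B, shows that there is no shortcut.

**Lemma 4.** *Let $A$ be drawn as in (6). If an algorithm uses $k\le T-2$ rounds of width $(a,b)$, then with probability $1-o(1)$ its outputs satisfy*

$$|\langle u_T,\hat w\rangle|\le\|\hat w\|/T\qquad\text{and}\qquad\langle q_{k+1},\hat\alpha\rangle\le1/T.$$

**Proof of Theorem 1.** Condition the law of $A$ on the event of Lemma 3. This changes probabilities by $o(1)$. By Lemma 3(i), condition (4) holds with constant $1+5/T$, and

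$$\rho:=\min_{\alpha\in Q}\|A^\top\alpha\|=(1+o(1))/\sqrt T.$$

By the minimax theorem, $\min J=-\rho^2/(2\lambda)$ and $\min_{\|w\|\le1}R_{\rm emp}(w)=-\rho$.

On the event of Lemma 4,

$$R_{\rm emp}(\hat w)\ge\langle\tilde u_T,\hat w\rangle-5\|\hat w\|/T\ge-7\|\hat w\|/T,$$

and hence $J(\hat w)\ge-49/(2\lambda T^2)$. Lemma 3(ii) also gives $\|A^\top\hat\alpha\|^2\ge(1-o(1))/(k+1)$. Multiplying $A$ by $G/(1+5/T)$ yields (a), (b) and (c). ∎

### 4.4 Consequences

**Structured SVMs.** Take one training example whose wrong outputs are the vertices $\alpha$ of $Q$, with feature vectors $A^\top\alpha$ and label loss $G^2/\lambda$. Give the correct output the feature vector zero. The structured hinge loss is then $\max(0,G^2/\lambda+R_{\rm emp}(w))$.

This is at least $G^2/\lambda+R_{\rm emp}(w)$, with equality at the minimizer of $J$, whose norm is at most $G/\lambda$. So (a) holds for a structured SVM with feature norms at most $G$ and polynomial-time inference.

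**Bilinear saddle points.** The projected subgradient method has error at most $G/\sqrt k$ on the unit ball after $k$ steps. By (b), access to the bilinear structure does not improve even the leading constant in the worst case.

**Frank–Wolfe.** Under (4), the quadratic $\|A^\top\alpha\|^2$ has curvature constant $C_f\le8G^2$ on $Q$, and its gradient costs one round. By (c), the Frank–Wolfe rate $O(C_f/k)$ [15] is optimal among all randomized gradient methods, even for quadratics and even if projections are free. In comparison, the lower bound in [15] restricts access to $Q$. The one in [16] uses non-quadratic functions and loses a logarithm.

## 5 An $O(1/\sqrt\epsilon)$ Algorithm for Product Domains

Now suppose that $Q=Q_1\times\dots\times Q_n$. This holds for (2) and for every risk that is a sum over examples. The function $g$ need not be separable.

Write $\alpha^i$ and $A_i$ for the blocks of $\alpha$ and $A$. Let $\|\cdot\|_i$ be the norm with unit ball $Q_i-Q_i$, defined on the span of that set. Choose continuous functions $\psi_i:Q_i\to[0,H]$ that are 1-strongly convex for $\|\cdot\|_i$, where $H\ge1/4$. Two standard choices are:

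- For $Q_i=[0,1]$, take $\psi_i(t)=\frac12(t-\frac12)^2$ and $H=1/4$.
- For a simplex on $C\ge2$ classes, take the shifted negative entropy and $H=\ln C$.

Define the seminorms $\omega_i(v):=\max_{\beta,\beta'\in Q_i}\langle\beta-\beta',A_iv\rangle$. Because $Q$ is a product, (4) gives

$$\sum_i\omega_i(v)=\max_{\alpha,\alpha'\in Q}\langle\alpha-\alpha',Av\rangle\le2G\|v\|.\tag{8}$$

The algorithm learns a separate smoothing weight for each block.

> **Algorithm 1.** Set $w_0=0$, $s_{i,0}=0$ and $S_k=k(k+1)/2$. For $k=1,2,\dots$:
>
> 1. $\alpha_k\leftarrow\arg\max_{\alpha\in Q}\ \big\langle\alpha,\ \sum_{j<k}jAw_j+kAw_{k-1}\big\rangle-S_kg(\alpha)-H^{-1/2}\sum_is_{i,k-1}\psi_i(\alpha^i)$.
> 2. $\bar\alpha_k\leftarrow S_k^{-1}\sum_{j\le k}j\alpha_j$ and $w_k\leftarrow-A^\top\bar\alpha_k/\lambda$.
> 3. $v_k\leftarrow k(w_k-w_{k-1})$ and $s_{i,k}\leftarrow(s_{i,k-1}^2+\omega_i(v_k)^2)^{1/2}$.
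> 4. $\bar w_k\leftarrow S_k^{-1}\sum_{j\le k}jw_j$.

Each iteration is one round of width $(1,1)$, and $G$ need not be known. The design combines acceleration by optimistic play [17] with per-coordinate adaptive weights [18, 19]. Our contribution is to show that **A2** alone controls these weights.

**Theorem 5.** *If **A2** holds and $Q$ is a product, then*

$$J(\bar w_k)-D(\bar\alpha_k)\le\frac{400\,H\ln(8k)\,G^2}{\lambda k(k+1)}.$$

*For $Q=[0,1]^n$ with the quadratic $\psi_i$ above, and in particular for (1) and (2),*

$$J(\bar w_k)-D(\bar\alpha_k)\le\frac{57\,G^2}{\lambda k(k+1)}.$$

The proof rests on two lemmata, both proved in Appendix C. Let $V^2:=\sum_{j\le k}\|v_j\|^2$.

**Lemma 6.** $S_k\big(J(\bar w_k)-D(\bar\alpha_k)\big)\le3\sqrt H\sum_is_{i,k}-\lambda V^2/8+G^2/(8\lambda)$.

**Lemma 7.** *We have $\sum_is_{i,k}\le2\kappa GV$, where $\kappa^2=\pi/2$ for the cube and $\kappa^2=e\ln(8k)$ in general.*

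For the cube, Lemma 7 is the little Grothendieck inequality [20]. The general case adapts the randomization used in Nikishin–Maurey factorization.

**Proof of Theorem 5.** Combine the lemmata and use $6\sqrt H\kappa GV-\lambda V^2/8\le72H\kappa^2G^2/\lambda$. The gap is then at most $(144H\kappa^2+\frac14)G^2/(\lambda k(k+1))$, which gives both bounds. ∎

### 5.1 Cost and Tightness

**Hinge loss.** Step 1 splits into $n$ scalar problems with closed form solutions. So Algorithm 1 solves (1) in $O(nd\,(1+G/\sqrt{\lambda\epsilon}))$ time under **A2**, as sought in [1]. The gap between the assumptions can be large: one example of norm $n$ among examples of unit norm gives $R=n$ but $G\le2$.

**Multivariate scores.** Step 1 is a convex program in $n$ variables that needs no further access to the data. Its cost depends on $\Delta$, and we bound only the number of iterations.

**Tightness.** Take the unscaled matrix (6) on the event of Lemma 3. Let $g=\theta\,{\rm dist}(\cdot,Q)$, with the product $P$ as its domain. By Lemma 3(iii), **A2** holds with $G=2\sqrt T$.

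The same bound makes $\|A^\top\alpha\|^2/(2\lambda)$ Lipschitz on $P$, uniformly in $A$. If $\theta$ exceeds this Lipschitz constant, the dual optimum is the same as in Section 4, while $J$ can only increase. So after $T-2$ rounds any algorithm has error at least $(1-o(1))G^2/(8\lambda T^2)$, with probability $1-o(1)$. Here $H=\ln p=O(\log T)$, so the first bound of Theorem 5 is tight up to logarithmic factors.

## 6 Outlook and Conclusion

Zhang et al. [1] asked whether the $1/\epsilon$ rate reflects the method or the problem. Under **A2** the answer depends on the dual domain. For the hinge loss and multivariate scores it reflects the method. For general composite risks it reflects the problem, and randomization, polynomial-time inference and very wide rounds do not change this.

Theorem 1 counts rounds of matrix-vector products. It is not a running time bound for algorithms that inspect every entry of $A$, and we have not tried to reduce its large exponents. Throughout we use **A2** globally, as it is stated in [1], although the hinge loss example for qp-bmrm given there satisfies it only locally. It remains open to characterize the domains $Q$ that permit acceleration.

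# Supplementary Material

## A Standard Facts

**Fact 1** ([21]). A standard Gaussian $\xi\in\mathbb R^r$ satisfies $\Pr(\|\xi\|>\sqrt r+t)\le e^{-t^2/2}$. For $d\ge T$, all singular values of a standard Gaussian $d\times T$ matrix are within $\sqrt T+t$ of $\sqrt d$, except with probability at most $2e^{-t^2/2}$.

**Fact 2.** Suppose a standard Gaussian vector is observed through linear functionals, each chosen from the earlier observations and independent randomness. Given the observations and that randomness, its component orthogonal to the functionals is standard Gaussian on their orthogonal complement. This follows by induction from rotation invariance.

**Fact 3** (Ingster's second moment identity). Let $\Lambda$ be the density of the mixture $\mathbb E_\mu\mathcal N(\mu,\tau^2I)$ with respect to $\mathcal N(0,\tau^2I)$, and let $\mathbb E_0$ denote expectation under the latter. Then $\mathbb E_0\Lambda^2=\mathbb E\exp(\langle\mu,\mu'\rangle/\tau^2)$, where $\mu'$ is an independent copy of $\mu$.

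**Fact 4** ([22]). Given $r$ distinct points of $\mathbb F_p^2$, one can list all polynomials of degree at most $\ell$ whose graphs contain more than $\sqrt{\ell r}$ of them, in time polynomial in $r$ and $p$.

**Fact 5** ([23]). For polytopes defined by rational inequalities, each of polynomial bit length, polynomial-time separation implies polynomial-time exact linear optimization.

## B Proof of Lemma 4

Fix the algorithm's random seed. Let it query $\hat\alpha$ and $\hat w$ in round $k+1$, and pad it to exactly $T-1$ full rounds. By Gram–Schmidt, we may assume that its $\alpha$-queries are orthonormal and that its $w$-queries are orthonormal, whatever answers it receives. The outputs then lie in the spans of the queries of the first $k+1$ rounds.

Put $u_0:=0$ and $\nu_s:=u_{s+1}-u_s$, so that $M=\sum_{s=0}^{T-1}q_s\nu_s^\top$.

**Step 1: fresh noise.** The *noisy oracle* answers $\alpha$ with $M^\top\alpha+\tau\zeta$ and answers $w$ with $Mw+\tau\xi$. It draws new standard Gaussian vectors $\zeta,\xi$ for each query. As in [14], it can simulate exact products with $A$.

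To see this, let $\Pi$ project onto the span of the earlier $w$-queries. For a new query $\alpha$, the vector $\Pi A^\top\alpha$ is determined by earlier answers. By Fact 2 applied to $W$, given $(h,U)$ and the history, $(I-\Pi)A^\top\alpha$ has the law of $(I-\Pi)(M^\top\alpha+\tau\zeta)$. The case of a $w$-query is symmetric.

The simulation preserves the joint law of $h$, $U$, the queries and the outputs. So it suffices to prove the lemma for the noisy oracle.

**Step 2: truncation.** The *truncated oracle* treats $w$-queries as the noisy oracle does. In round $r$, it answers $\alpha$ with

$$\sum_{s<r}\langle q_s,\alpha\rangle\nu_s+\tau\zeta.$$

Until the last sentence of the proof, probabilities refer to the truncated oracle. Let $\mathcal A_r$ be the set of $\alpha$-queries in round $r$, and define

$$X:=\sum_{r=1}^{T-1}\ \sum_{s=r}^{T-1}\ \sum_{\alpha\in\mathcal A_r}\langle q_s,\alpha\rangle^2.$$

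Since $\|q_s\|^2=1/N$ for $s\in[T-1]$, Bessel's inequality gives $X\le1$.

Let KL be the relative entropy of the law of $(h,U,\text{answers})$ under the truncated oracle with respect to its law under the noisy oracle. By the chain rule,

$${\rm KL}=\frac1{2\tau^2}\,\mathbb E\sum_r\sum_{\alpha\in\mathcal A_r}\Big\|\sum_{s\ge r}\langle q_s,\alpha\rangle\nu_s\Big\|^2\le\frac2{\tau^2}\,\mathbb E\big[\|U\|_F^2X\big]\le\frac{4T}{\tau^2}\sqrt{\mathbb EX}.\tag{9}$$

Both inequalities use Cauchy–Schwarz. The first also uses $\sum_s\|\nu_s\|^2\le4\|U\|_F^2$. The second also uses $\mathbb E\|U\|_F^4\le4T^2$ and $X^2\le X$.

**Step 3: deferred sampling.** Before round $t$, the truncated oracle uses $u_t$ only through its inner products with the orthonormal queries $w_j$. By Fact 2, the process can therefore be generated as follows.

In advance, draw $u'_t\sim\mathcal N(0,I_d/d)$ for each $t\in[T]$. Also draw a standard Gaussian $\gamma_{t,j}$ for each $t$ and each index $j$ of a $w$-query in a round before $t$. All these variables are mutually independent, and independent of $h$ and the noise. Use $\gamma_{t,j}/\sqrt d$ as the value of $\langle u_t,w_j\rangle$. After round $t-1$, set

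$$u_t=\sum_j\gamma_{t,j}w_j/\sqrt d+(I-\Pi)u'_t,$$

where $\Pi$ projects onto the $w$-queries made so far.

The array $\gamma$ has at most $bT^2$ entries. By Fact 1,

$$\|\gamma\|^2\le4bT^2\quad\text{except with probability at most }e^{-T^2/2}.\tag{10}$$

**Step 4: what round $r$ knows.** Fix $r$. Condition on $h_1,\dots,h_{r-1}$, on all the $u'_t$ and $\zeta$, and on an array $\gamma$ satisfying the bound in (10).

The answer to a query $w_j$ made before round $r$ is $\sum_{s<r}q_s\langle\nu_s,w_j\rangle+Z_j$, where

$$Z_j:=\frac1{\sqrt d}\sum_{s=r}^{T-1}(\gamma_{s+1,j}-\gamma_{s,j})\,q_s(h)+\tau\xi_j.$$

The answers to $\alpha$-queries up to and including round $r$ involve only $q_0,\dots,q_{r-1}$. So under our conditioning, $\mathcal A_r$ is a fixed function of $Z=(Z_j)_j$.

Given $h$, the vector $Z$ is Gaussian with covariance $\tau^2I$. Call its mean $\mu(h)$. For two keys $h,h'$, let $n_t$ be the number of points of $[N]$ at which $f_t$ and $f'_t$ agree. Different levels have disjoint supports, $\langle q_t(h),q_t(h')\rangle=n_t/N^2$, and $d\tau^2=1/(T^4N)$. Therefore

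$$\frac{\langle\mu(h),\mu(h')\rangle}{\tau^2}=T^4\sum_{t\ge r}\frac{n_t}N\sum_j(\gamma_{t+1,j}-\gamma_{t,j})^2\le16bT^6\max_{t\ge r}\frac{n_t}N\le B\max_{t\ge r}\frac{n_t}N.\tag{11}$$

**Step 5: a future symbol cannot be located.** Keep the conditioning of Step 4, and fix $s\ge r$ and $x\in[N]$. The symbol $f_s(x)$ is uniform on $\mathbb F_p$. Let $\Lambda_z$ be the density of $Z$ given $f_s(x)=z$, with respect to pure noise. We claim that $\mathbb E_0\Lambda_z^2\le4$.

Let $h,h'$ be independent keys from the conditional law given $f_s(x)=z$. Let $Y$ be the maximum, over $t\ge r$, of the number of points other than $x$ at which $f_t$ and $f'_t$ agree. Since $Y+1\le N$ and $B\le N$, the right side of (11) is at most $\min(B,Y+1)$.

Now fix $h'$ and all entries of $h$ except $h_r$. The condition $f_s(x)=z$ only fixes $h_r(x)$. The values of $h_r$ at any $B-1$ other points remain independent and uniform. Since the evaluation points are nonzero, the same is true of each $f_t$ with $t\ge r$. A union bound gives $\Pr(Y\ge j)\le T(N/p)^j$ for $1\le j\le B-1$. By Fact 3,

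$$\mathbb E_0\Lambda_z^2\le e\,\mathbb Ee^{\min(Y,B-1)}\le e\Big(1+T\sum_{j\ge1}(eN/p)^j\Big)\le4,$$

as claimed.

Put $\chi_z(Z):=\sum_{\alpha\in\mathcal A_r}\alpha_{s,x,z}^2$. Orthonormality gives $0\le\chi_z\le1$ and $\sum_z\chi_z\le a$. By Cauchy–Schwarz,

$$\mathbb E\chi_{f_s(x)}=\frac1p\sum_z\mathbb E_0[\Lambda_z\chi_z]\le2\Big(\frac1p\sum_z\mathbb E_0\chi_z^2\Big)^{1/2}\le2\sqrt{a/p}\le2d^{-8}.$$

Moreover, $\langle q_s,\alpha\rangle^2\le\frac1N\sum_x\alpha_{s,x,f_s(x)}^2$. We sum over $r$ and $s$, and use $X\le1$ when the bound in (10) fails. Since $d$ is polynomial in $T$, this gives

$$\mathbb EX\le2T^2d^{-8}+e^{-T^2/2}\le4T^2d^{-8}.\tag{12}$$

**Step 6: conclusion.** The output $\hat w$ lies in the span of the $w$-queries. So by (10), with probability $1-o(1)$,

$$|\langle u_T,\hat w\rangle|\le\|\gamma\|\,\|\hat w\|/\sqrt d\le\|\hat w\|/T.$$

The output $\hat\alpha$ lies in the span of $\mathcal A_1,\dots,\mathcal A_{k+1}$, and $\|\hat\alpha\|^2\le NT\le d$. Hence $\langle q_{k+1},\hat\alpha\rangle^2\le dX$. By (12) and Markov's inequality, this is at most $T^{-2}$ with probability $1-o(1)$.

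Finally, (9) and (12) give ${\rm KL}\le8T^6N/d^3\le8/d$. By Pinsker's inequality, both conclusions also hold with probability $1-o(1)$ for the noisy oracle. ∎

## C Proofs of Lemmata 6 and 7

**Proof of Lemma 6.** Let $L(w,\alpha):=\frac\lambda2\|w\|^2+\langle\alpha,Aw\rangle-g(\alpha)$.

We start with the primal iterates. The point $w_j$ minimizes $F_j:=\sum_{l\le j}lL(\cdot,\alpha_l)$, a quadratic with Hessian $\lambda S_jI$. Hence

$$F_j(w_j)=F_{j-1}(w_{j-1})+\tfrac{\lambda S_{j-1}}2\|w_j-w_{j-1}\|^2+jL(w_j,\alpha_j).$$

For $j\ge2$ the middle term is at least $\lambda\|v_j\|^2/8$. Also $\|v_1\|\le G/\lambda$ by (4), and $F_k(w_k)\le S_kD(\bar\alpha_k)$ by convexity of $g$. Summing over $j$ gives

$$\sum_{j\le k}jL(w_j,\alpha_j)\le S_kD(\bar\alpha_k)-\frac{\lambda V^2}8+\frac{G^2}{8\lambda}.\tag{13}$$

For the dual iterates, define

$$\Phi_j(\alpha):=\sum_{l\le j}l\big(\langle\alpha,Aw_l\rangle-g(\alpha)\big)-H^{-1/2}\sum_is_{i,j}\psi_i(\alpha^i).$$

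Step 1 of the algorithm maximizes $\Psi_j(\alpha):=\Phi_{j-1}(\alpha)+j(\langle\alpha,Aw_{j-1}\rangle-g(\alpha))$. Fix $\alpha\in Q$ and put $r_i:=\|\alpha^i-\alpha_j^i\|_i\le1$. Since the weights do not decrease, $\Phi_j(\alpha)\le\Psi_j(\alpha)+\langle\alpha,Av_j\rangle$. Optimality of $\alpha_j$ and strong convexity of the $\psi_i$ then give

$$\Phi_j(\alpha)\le\Psi_j(\alpha_j)+\langle\alpha_j,Av_j\rangle+\sum_i\Big[\omega_i(v_j)r_i-\frac{s_{i,j-1}r_i^2}{2\sqrt H}\Big].$$

The first two terms on the right equal $\Phi_{j-1}(\alpha_j)+j(\langle\alpha_j,Aw_j\rangle-g(\alpha_j))$. To bound the sum, put $t=r_i/(2\sqrt H)\le1$. By Cauchy–Schwarz,

$$s_{i,j}\ge\omega_i(v_j)t+s_{i,j-1}\sqrt{1-t^2}\ge\omega_i(v_j)t+s_{i,j-1}(1-t^2).$$

So the $i$-th bracket is at most $2\sqrt H(s_{i,j}-s_{i,j-1})$. Telescoping $\max\Phi_j$ and using $\psi_i\le H$, we obtain

$$\max_{\alpha\in Q}\sum_{j\le k}jL(w_j,\alpha)\le\sum_{j\le k}jL(w_j,\alpha_j)+3\sqrt H\sum_is_{i,k}.$$

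By convexity in $w$, the left side is at least $S_kJ(\bar w_k)$. Now apply (13). ∎

**Proof of Lemma 7.** Recall that $s_{i,k}^2=\sum_{j\le k}\omega_i(v_j)^2$.

For the cube, $\omega_i$ is the absolute value of a linear functional. Let $v=\sum_j\xi_jv_j$ with independent standard Gaussian $\xi_j$. Then $s_{i,k}=\sqrt{\pi/2}\;\mathbb E\,\omega_i(v)$. Sum over $i$, and use (8) together with $\mathbb E\|v\|\le V$.

In general, put $\ell=\ln(8k)$ and define $r>2$ by $1-2/r=1/\ell$. Let the $\xi_j$ be independent with $\Pr(\xi_j\le t)=\exp(-t^{-r})$ for $t>0$. Then $\mathbb E\xi_j=\Gamma(1-1/r)\ge1$ and $\mathbb E\xi_j^2=\Gamma(1/\ell)\le\ell$.

For nonnegative $\beta\in\mathbb R^k$, the variable $\max_j\beta_j\xi_j$ has the law of $\|\beta\|_r\xi_1$. Moreover, $\|\beta\|_2\le k^{1/(2\ell)}\|\beta\|_r\le\sqrt e\,\|\beta\|_r$.

Let $v=\sum_j\sigma_j\xi_jv_j$ with independent uniform signs $\sigma_j$. Jensen's inequality over the signs gives $\mathbb E_\sigma\omega_i(v)\ge\max_j\xi_j\omega_i(v_j)$. Taking $\beta_j=\omega_i(v_j)$, we get $s_{i,k}\le\sqrt e\;\mathbb E\,\omega_i(v)$. Sum over $i$, and use (8) together with $\mathbb E\|v\|\le\sqrt\ell\,V$. ∎
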